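\documentclass{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sech}{sech}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Var}{\mathbf{Var}}
\newcommand{\Cov}{\mathbf{Cov}}
\newcommand{\norm}[1]{\lVert #1 \rVert}

\title{Label Substitution:\\Proving the Data Programming Theorem, Briefly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data programming trains a classifier without hand labels. It fits a generative model to the votes of heuristic labeling functions, and then minimizes a loss averaged over the labels that this model predicts. Ratner, De Sa, Wu, Selsam and R\'e showed that $\tilde O(\epsilon^{-2})$ unlabeled examples suffice for error $O(\epsilon)$. Their proof bounds the Hessian of the marginal likelihood, and then makes a separate perturbation argument for the classifier. We give a proof of about one page in which the marginal likelihood plays no part. Both stages are supervised learning with a guessed label in place of the true one, and a single bound on the cost of this \emph{label substitution} handles both. We keep the original generality, step size and error bounds, correct the argument of a logarithm in the sample size, and show that decreasing steps remove the logarithm. The guarantee for independent labeling functions follows with its published constants.
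\end{abstract}

\section{Introduction}

Hand labels are often the most expensive ingredient of a classifier. In \emph{data programming}~\cite{dp}, a user writes noisy rules instead, and a generative model learns from unlabeled data how to combine their votes. The main theorem of Ratner et al.~\cite{dp} states that stochastic gradient descent (SGD) recovers the parameters of this model, and that a classifier trained on its predictions has small excess risk.

The original proof has five lemmas. Three of them compute the derivatives of the marginal log-likelihood, bound its Hessian in the semidefinite order, and deduce strong concavity. The fourth analyzes SGD. The fifth compares the classifier's training objective with its true risk.

We show that the estimate needed for the last step also controls the first stage. The SGD update is the update for \emph{labeled} data, except that its label is guessed by the current model. With true labels, the iterate would be pulled toward the true parameter at rate $2c$, where $c$ is the constant in the hypotheses. Guessing the labels costs at most $c$, which leaves rate $c$. Thus we need only compare two scalar expectations, and no Hessian or concavity argument is required.

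\paragraph*{Summary of Contributions and Outline}
Our contribution is a short, self-contained proof of the main theorem of~\cite{dp}. Section~\ref{secSetting} gives the setting and the result for independent labeling functions. Section~\ref{secDep} states the main theorem and compares it with the published wording, which needs some small repairs. The whole proof is in Appendices~\ref{appMain} and~\ref{appLemmas}. Appendix~\ref{appIndep} deduces the independent case, and Appendix~\ref{appDetails} justifies the repairs.

\section{Related Work}

\textit{Data programming} and the theorem proved here are due to Ratner et al.~\cite{dp}. We retain their use of the Cram\'er--Rao inequality and their SGD recursion. The derivative computed in our Lemma~\ref{lemSub} also appears inside their fifth lemma, where it serves only to bound the risk. What we add is that it replaces the concavity analysis as well. Later guarantees for likelihood-based label models~\cite{coral,wis} build on the original proof, and we know of no earlier simplification of it.

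\textit{Gradient EM} was analyzed by Balakrishnan, Wainwright and Yu~\cite{bwy} as a perturbation of an oracle iteration that uses the true posterior. Our comparison with the supervised update is an instance of their idea. Their general theorems assume a stability condition, to be verified for each model. Here Lemma~\ref{lemSub} supplies the stability directly, and we invoke none of their results.

\textit{Stochastic approximation} with steps of order $1/t$ is classical. The induction we use for it is the standard one; see Nemirovski et al.~\cite{njls}.

\textit{Moment methods} for weak supervision~\cite{metal,triplets} apply with far fewer labeling functions, but they concern different estimators. These papers and~\cite{cachay} also bound the classifier's risk through the error of the label model.

\section{The Data Programming Setting}
\label{secSetting}

Let $(x,y)\sim\pi^*$ be an object in $\mathcal X$ with class $y\in\{-1,1\}$. We see its votes $\lambda(x)\in\{-1,0,1\}^m$ and its features $f(x)$, where $\norm{f(x)}\le1$. The label model is
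\[
  \pi_\theta(\Lambda,Y)\propto\exp\big(\theta^Th(\Lambda,Y)\big),
  \qquad
  h:\{-1,0,1\}^m\times\{-1,1\}\to[-1,1]^M,
\]
where $h$ is arbitrary and $\theta$ ranges over a closed convex set $\Theta\subset\R^M$. A subscript $\theta$ on $\E$, $\Var$ or $\Cov$ refers to $\pi_\theta$. We assume that, for some $\theta^*\in\Theta$,
\begin{equation}
  \label{eqModel}
  (\lambda(x),y)\sim\pi_{\theta^*}
  \qquad\text{and}\qquad
  y\perp f(x)\mid\lambda(x).
\end{equation}
Given $x$, the \emph{guessed label} $Y_\theta$ is a draw from $\pi_\theta(Y\mid\Lambda=\lambda(x))$.

\paragraph*{Learning the Label Model}
Let $S$ consist of independent unlabeled objects from $\pi^*$, and fix $\theta_0\in\Theta$. At step $t=0,\dots,|S|-1$, take the next object $x$, guess its label, independently draw $(\Lambda,Y)\sim\pi_{\theta_t}$, and set
\begin{equation}
  \label{eqSGD}
  \theta_{t+1}=P_\Theta(\theta_t+\eta_tG_t),
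  \qquad
  G_t=h(\lambda(x),Y_{\theta_t})-h(\Lambda,Y).
\end{equation}
Here $P_\Theta$ is Euclidean projection. The output is $\hat\theta=\theta_{|S|}$.

\paragraph*{Noise-Aware Loss}
Write $\ell_w(x,y)=\log(1+\exp(-w^Tf(x)y))$. For $\rho>0$, the true and noise-aware risks are
\[
  l(w)=\E[\ell_w(x,y)]+\rho\norm w^2,
  \qquad
  l_\theta(w)=\E[\ell_w(x,Y_\theta)]+\rho\norm w^2.
\]
The classifier $\hat w$ may come from any procedure, possibly reusing $S$, such that
\begin{equation}
  \label{eqSolver}
  \E\Big[l_{\hat\theta}(\hat w)-\min_w l_{\hat\theta}(w)\Big]\le\chi,
  \qquad
  \norm{\hat w}\le\frac1{2\rho}.
\end{equation}
The norm bound can always be arranged. Since $\ell_w$ is $1$-Lipschitz in $w$, both risks increase along rays from the origin outside the ball of radius $1/(2\rho)$. Their minimizers therefore lie in this ball, and projecting onto it increases neither risk.

\paragraph*{Independent Labeling Functions}
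In the simplest model, the classes are equally likely and the votes are independent given the class. Function $i$ votes with probability $\beta_i$, and its vote is correct with probability $\alpha_i$. This is the case $M=2m$, with statistics $(\Lambda_iY,\Lambda_i^2)$ and parameters $(\psi_i,\phi_i)$ given by
\begin{equation}
  \label{eqParams}
  \frac{\alpha_i}{1-\alpha_i}=e^{2\psi_i},
  \qquad
  \frac{\beta_i}{1-\beta_i}=2e^{\phi_i}\cosh\psi_i.
\end{equation}
For this model we let $\Theta$ be the box on which $e^{\psi_i}\in[2,3]$ and $e^{\phi_i}\in[9/70,2/5]$. The following is Theorem~1 of~\cite{dp}, with our own choice of step sizes and projection set.

\begin{theorem}
  \label{thmIndep}
  In the independent model, assume \eqref{eqModel} and \eqref{eqSolver}, with $\alpha_i^*\in[0.8,0.9]$, $\beta_i^*\in[0.3,0.5]$ and $m\ge2000$. Use steps $\eta_t=1/(0.018(t+4))$. For every $\epsilon>0$, if $|S|\ge\frac{356}{\epsilon^2}\log\frac m{3\epsilon}$, then
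  \[
    \E\norm{\hat\alpha-\alpha^*}^2\le m\epsilon^2,
    \qquad
    \E\norm{\hat\beta-\beta^*}^2\le m\epsilon^2,
    \qquad
    \E\Big[l(\hat w)-\min_wl(w)\Big]\le\chi+\frac\epsilon{27\rho}.
  \]
\end{theorem}

\section{Allowing Dependencies}
\label{secDep}

We return to arbitrary $h$, which covers every dependency graph in~\cite{dp}. Two more conditions are needed, with a common constant $c>0$. First, every feasible model is usually confident about the class:
\begin{equation}
  \label{eqConf}
  \E_{x\sim\pi^*}\big[\Var_\theta(Y\mid\Lambda=\lambda(x))\big]\le\frac cM
  \qquad\text{for all }\theta\in\Theta.
\end{equation}
Second, labeled data are informative about $\theta$. In~\cite{dp} this means that some estimator $\tilde\theta$, computed from $D$ independent samples of $\pi_\theta$, satisfies
\begin{equation}
  \label{eqEst}
  \E_\theta[\tilde\theta]=\theta
  \quad\text{and}\quad
  \Cov_\theta(\tilde\theta)\preceq\frac I{2cD}
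  \qquad\text{for all }\theta\in\Theta.
\end{equation}
We also allow the Fisher information bound that Ratner et al.\ extract from \eqref{eqEst}, and use in its place for the independent model:
\begin{equation}
  \label{eqFisher}
  \Cov_\theta(h)\succeq2cI
  \qquad\text{for all }\theta\in\Theta.
\end{equation}

\begin{theorem}[Main theorem]
  \label{thmMain}
  Assume \eqref{eqModel}, \eqref{eqSolver}, \eqref{eqConf}, and either \eqref{eqEst} or \eqref{eqFisher}. Let $\epsilon>0$ and $R=\norm{\theta_0-\theta^*}$. Run \eqref{eqSGD} with either
  \begin{align*}
    \text{\textup{(a)}}\quad&\eta_t=\frac{c\epsilon^2}4
      &&\text{and}\quad|S|\ge\frac2{c^2\epsilon^2}\log\frac{2R^2}{M\epsilon^2},\quad\text{or}\\
    \text{\textup{(b)}}\quad&\eta_t=\frac1{c(t+4)}
      &&\text{and}\quad|S|\ge\frac4{c^2\epsilon^2}-4.
  \end{align*}
  Then
  \[
    \E\norm{\hat\theta-\theta^*}^2\le M\epsilon^2,
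    \qquad
    \E\Big[l(\hat w)-\min_wl(w)\Big]\le\chi+\frac{c\epsilon}{2\rho}.
  \]
\end{theorem}

\paragraph*{Comparison with the Published Statement}
Case (a) is Theorem~2 of~\cite{dp}, in the general form of that paper's Appendix~A, up to the following points.

First, the original proof uses the convexity of $\Theta$ and the bound on $\norm{\hat w}$ without listing them. The latter can be dropped whenever the conclusion is informative (Appendix~\ref{appDetails}). The sign of $G_t$ follows the gradient formula in~\cite{dp}; the pseudocode there interchanges the two terms.

Second, the published sample size has $\log(2R^2/\epsilon)$. For $\epsilon\ge1/M$, case (a) asks for no more samples than that. For $\epsilon<1/M$, the recursion in~\cite{dp} yields our logarithm and not the printed one. Appendix~\ref{appDetails} shows that the printed statement holds for every $\epsilon$ under \eqref{eqEst}, but only because \eqref{eqEst} forces $\Theta$ to be a single point. Under \eqref{eqFisher}, which is the case with content, it fails for small $\epsilon$, so a correction is necessary. Our main proof does not use this degeneracy. With the steps in (b), the printed sample size suffices whenever its logarithm is at least $2$.

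\section{Conclusion and Future Work}

Both guarantees of data programming follow from one bound on the cost of replacing true labels by guessed ones. The restrictive hypothesis is \eqref{eqConf}, which demands confidence from every feasible model. It would be useful to have an equally short analysis of \eqref{eqSGD} when there are only a few labeling functions.

\appendix

\section{Proof of Theorem~\ref{thmMain}}
\label{appMain}

We use two lemmas, proved in Appendix~\ref{appLemmas}. Both assume the hypotheses of the theorem, with $\theta\in\Theta$ and $u=\theta-\theta^*$. Note that $\norm h\le\sqrt M$.

\begin{lemma}[Label substitution]
  \label{lemSub}
  Let $F(x,y)$ be bounded and depend on $x$ only through $(\lambda(x),f(x))$. If $|F(x,1)-F(x,-1)|\le K$ for all $x$, then
  \[
    \big|\E F(x,Y_\theta)-\E F(x,y)\big|\le K\,\frac{c\norm u}{2\sqrt M}.
  \]
\end{lemma}

\begin{lemma}[Supervised progress]
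  \label{lemSup}
  $\E_\theta[u^Th]-\E_{\theta^*}[u^Th]\ge2c\norm u^2$. In particular, $\norm u^2\le M/c^2$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thmMain}]
\emph{Parameters.} Condition on $\theta_t=\theta$. Lemma~\ref{lemSub}, with $F=u^Th(\lambda(x),y)$ and $K=2\sqrt M\norm u$, followed by Lemma~\ref{lemSup}, gives
\[
  \E[u^TG_t]\le c\norm u^2+\E_{\theta^*}[u^Th]-\E_\theta[u^Th]\le-c\norm u^2.
\]
Projection does not increase the distance to $\theta^*$, and $\norm{G_t}^2\le4M$. Expanding $\norm{u+\eta_tG_t}^2$, we find that $e_t=\E\norm{\theta_t-\theta^*}^2$ satisfies
\[
  e_{t+1}\le(1-2c\eta_t)\,e_t+4M\eta_t^2.
\]
In case (a) this reads $e_{t+1}\le(1-q)e_t+qM\epsilon^2/2$, where $q=c^2\epsilon^2/2$. If $q\le1$, then
\[
  e_{|S|}\le\exp(-q|S|)R^2+M\epsilon^2/2\le M\epsilon^2.
\]
If $q>1$, Lemma~\ref{lemSup} already gives $e_{|S|}\le M/c^2\le M\epsilon^2$. In case (b), induction gives $e_t\le4M/(c^2n)$ for $n=t+4$: the base is Lemma~\ref{lemSup}, and the step is $(1-\frac2n)\frac1n+\frac1{n^2}\le\frac1{n+1}$. Again $e_{|S|}\le M\epsilon^2$.

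\emph{Risk.} Let $w^*$ minimize $l$. Fix $(\hat\theta,\hat w)$ and apply Lemma~\ref{lemSub} to $F=\ell_{\hat w}-\ell_{w^*}$. Since $\ell_w(x,-1)-\ell_w(x,1)=w^Tf(x)$, we may take $K=\norm{\hat w-w^*}$. Hence
\begin{equation}
  \label{eqRisk}
  l(\hat w)-l(w^*)\le l_{\hat\theta}(\hat w)-l_{\hat\theta}(w^*)
  +\norm{\hat w-w^*}\,\frac{c\norm{\hat\theta-\theta^*}}{2\sqrt M}.
\end{equation}
Now $\norm{\hat w-w^*}\le1/\rho$ and $\E\norm{\hat\theta-\theta^*}\le\sqrt M\epsilon$. By \eqref{eqSolver}, the right side has expectation at most $\chi+c\epsilon/(2\rho)$.
\end{proof}

\section{Proofs of Lemmas}
\label{appLemmas}

A subscript $s$ refers to the model with parameter $\theta^*+su$, which lies in $\Theta$ for $0\le s\le1$.

\begin{proof}[Proof of Lemma~\ref{lemSub}]
Let $p_s=\pi_s(Y=1\mid\Lambda=\lambda(x))$. Given $(\lambda(x),f(x))$, the guess $Y_\theta$ equals $1$ with probability $p_1$, and by \eqref{eqModel} the true label does so with probability $p_0$. The left side is therefore at most $K\,\E|p_1-p_0|$.

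The log-odds of $p_s$ are affine in $s$, with slope $u^T(h(\lambda(x),1)-h(\lambda(x),-1))$. Thus $|p_s'|\le2\sqrt M\norm u\,p_s(1-p_s)$. The variance in \eqref{eqConf} is $4p_s(1-p_s)$, so
\[
  \E|p_1-p_0|\le\int_0^1\E|p_s'|\,ds\le2\sqrt M\norm u\cdot\frac c{4M}=\frac{c\norm u}{2\sqrt M}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lemSup}]
For any function $g$ of $(\Lambda,Y)$, differentiating the finite sum gives $\frac d{ds}\E_s[g]=\Cov_s(g,u^Th)$. Taking $g=u^Th$, it suffices to show that $\Var_s(u^Th)\ge2c\norm u^2$ for $0<s<1$. Under \eqref{eqFisher} this is immediate. Under \eqref{eqEst}, apply the same identity to $D$ independent samples, with $H$ the sum of their values of $u^Th$. Unbiasedness and Cauchy--Schwarz give
\[
  \norm u^4=\Big(\frac d{ds}\E_s[u^T\tilde\theta]\Big)^2=\Cov_s(u^T\tilde\theta,H)^2
  \le\frac{\norm u^2}{2cD}\cdot D\,\Var_s(u^Th),
\]
as required. The second claim follows from the first because $|u^Th|\le\sqrt M\norm u$.
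\end{proof}

\section{Proof for the Independent Model}
\label{appIndep}

\begin{proof}[Proof of Theorem~\ref{thmIndep}]
On the box $\Theta$ we have $2\cosh\psi_i\in[5/2,10/3]$. By \eqref{eqParams}, the box contains $\theta^*$, and all its points have $\alpha_i\in[0.8,0.9]$ and $\beta_i\in[9/37,4/7]$. In particular $\beta_i(1-\beta_i)\ge0.18$. The variables $Z_i=\Lambda_iY$ are independent and take the values $1,-1,0$ with probabilities $\beta_i\alpha_i$, $\beta_i(1-\alpha_i)$, $1-\beta_i$. The statistics are $(Z_i,Z_i^2)$.

A variable taking values $v_j$ with probabilities $r_j$ has variance $\sum_{j<k}r_jr_k(v_j-v_k)^2$. Keeping the two pairs that involve $Z_i=0$,
\[
  \Var_\theta(aZ_i+bZ_i^2)\ge\beta_i(1-\beta_i)\big[\alpha_i(a+b)^2+(1-\alpha_i)(a-b)^2\big]\ge0.036\,(a^2+b^2).
\]
Summing over $i$ proves \eqref{eqFisher} with $c=0.018$.

For \eqref{eqConf} we use Chernoff's method. We have $\Var_\theta(Y\mid\Lambda)=\sech^2(\psi^TZ)\le2e^{-\psi^TZ}$, and
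\[
  \E_{\theta^*}[e^{-\psi_iZ_i}]\le1-\beta_i^*+\beta_i^*\big(0.8e^{-\psi_i}+0.2e^{\psi_i}\big)\le1-\tfrac2{15}\beta_i^*\le0.96.
\]
The left side of \eqref{eqConf} is thus at most $2(0.96)^m$, which is below $c/(2m)$ for all $m\ge300$.

On the box, $\partial\alpha_i/\partial\psi_i=2\alpha_i(1-\alpha_i)$ and $\nabla\beta_i=\beta_i(1-\beta_i)(\tanh\psi_i,1)$ both have squared norm at most $0.1025$. Put $n=|S|+4$ and apply Theorem~\ref{thmMain}(b) with $2/(c\sqrt n)$ in place of $\epsilon$. The expected squared errors of $\hat\alpha$ and $\hat\beta$ are each at most $0.1025\cdot8m/(c^2n)\le2531\,m/n$, and the expected excess risk is at most $\chi+1/(\rho\sqrt n)$.

If $\epsilon\le1/3$, then $n\epsilon^2\ge356\log2000>2531$, which gives the parameter bounds. If $\epsilon>1/3$, they hold because each $\alpha_i$ and $\beta_i$ lies in an interval shorter than $1/3$. The risk bound needs $n\epsilon^2\ge27^2$. This follows from $n\ge4$ if $\epsilon\ge13.5$, and from $n\epsilon^2\ge356\log(2000/40.5)$ otherwise.
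\end{proof}

The appendix of~\cite{dp} reaches this theorem through a corollary with $c=\beta_{\min}/4$, which we do not claim. That value omits the covariance of $Z_i$ and $Z_i^2$. At $\alpha_i=0.9$ and $\beta_i=\beta_{\min}=0.3$, it would require $\Var(Z_i-Z_i^2)\ge0.3$, whereas this variance is $0.1164$.

\section{Additional Details on the Statement}
\label{appDetails}

Nothing in this appendix is used in the proofs above.

\paragraph*{The Printed Sample Size under \eqref{eqEst}}
We adapt the textbook argument that a binomial log-odds has no unbiased estimator. Let $\theta\in\Theta$ and $u=\theta-\theta^*$. Since the sample space is finite, $s\mapsto\E_s[u^T\tilde\theta]$ is bounded and real analytic on all of $\R$. By \eqref{eqEst} it equals $u^T\theta^*+s\norm u^2$ on $[0,1]$, and hence everywhere. So $u=0$ and $\Theta=\{\theta^*\}$. Then $\hat\theta=\theta^*$ and $l_{\hat\theta}=l$, and the published conclusions hold for every $\epsilon$ and $|S|$, with no bound on $\norm{\hat w}$.

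\paragraph*{The Printed Sample Size under \eqref{eqFisher}}
Take the model of Theorem~\ref{thmIndep}, with $\mathcal X=\{-1,0,1\}^m$, $\lambda(x)=x$ and $f=0$. For small $\epsilon$ we can choose $\theta_0\in\Theta$ with $R^2=\frac\epsilon2\exp(c^2\epsilon^2/2)$. The printed sample size $\frac2{c^2\epsilon^2}\log\frac{2R^2}\epsilon$ is then exactly $1$. One step of size $c\epsilon^2/4$ leaves
\[
  \norm{\hat\theta-\theta^*}\ge\sqrt{\epsilon/2}-c\sqrt M\epsilon^2/2,
\]
which exceeds $\sqrt M\epsilon$ for small $\epsilon$. The printed logarithm therefore cannot be kept for all $\epsilon$.

\paragraph*{Dropping the Bound on $\norm{\hat w}$}
The trivial classifier $w=0$ has excess risk at most $\norm{w^*}\le1/(2\rho)$. We show that Theorem~\ref{thmMain} needs no bound on $\norm{\hat w}$ as long as its risk bound is at most twice this, that is, $\rho\chi+c\epsilon/2\le1$.

Let $\Delta=l(\hat w)-l(w^*)$, $\delta=l_{\hat\theta}(\hat w)-\min_wl_{\hat\theta}(w)$ and $B=c\norm{\hat\theta-\theta^*}/(2\sqrt M)$. Strong convexity of $l$ gives $\rho\norm{\hat w-w^*}^2\le\Delta$, so \eqref{eqRisk} yields $\Delta\le\delta+B\sqrt{\Delta/\rho}$. In particular $\Delta\le2\delta+B^2/\rho$, so $X=\rho\,\E\Delta$ is finite. By Cauchy--Schwarz, $X\le\rho\chi+\frac{c\epsilon}2\sqrt X$. If $X>1$, this would give $X\le\sqrt X$, which is impossible. Hence $X\le1$, and so $X\le\rho\chi+c\epsilon/2$, as claimed.

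\end{document}
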